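\documentclass[11pt,a4paper,reqno]{amsart}

\usepackage[margin=30mm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern,microtype}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{enumitem}
\setlist[enumerate]{itemsep=3pt,topsep=5pt,label=\emph{(\alph*)}}
\usepackage[hidelinks]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\DeclareMathOperator{\Sym}{Sym}
\DeclareMathOperator{\Hom}{Hom}
\DeclareMathOperator{\ReLU}{ReLU}
\DeclareMathOperator{\PL}{PL}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\cN}{\mathcal N}
\newcommand{\one}{\mathbf 1}
\newcommand{\ip}[2]{\left\langle #1,#2\right\rangle}
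\newcommand{\norm}[1]{\left\lVert #1\right\rVert}
\newcommand{\abs}[1]{\left\lvert #1\right\rvert}

\title[Low Gaussian Degrees of Deep ReLU Networks]{Low Gaussian Degrees Determine\\ Well-Conditioned Deep ReLU Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We prove that a ReLU network with $D$ hidden layers of width at most $w$ is determined, among the piecewise-linear maps on its activation regions, by its Gaussian components of degree at most $(C\Lambda^2w)^D$. Here $\Lambda=\log\kappa+D\log(2Dw)$, and $\kappa$ is a condition number of the regions. At fixed depth, and for polynomially conditioned networks, the bound is sharp up to logarithmic factors. For $B$-bit hidden weights and fixed depth it is polynomial in $w$, $B$ and the logarithm of the input dimension. Equality and permutation equivariance of such networks are then decided in these degrees. We also characterise the sequences of Gaussian components that come from equivariant piecewise-linear maps.
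\end{abstract}

\maketitle
\setcounter{tocdepth}{1}
\tableofcontents

\section*{Introduction}

An equivariant ReLU network defines a piecewise-linear map $F:L\to K$ between representations of a finite group $G$. Gibson, Tubbenhauer and Williamson \cite{GTW} proposed to study such a network through the interactions it creates between irreducible representations. Shayestehfar \cite{Sha} graded these interactions. Expanding $F$ in Hermite polynomials gives components
$$
\Pi_kF\in\Hom_G(\Sym^kL,K),\qquad k\ge0,
$$
which together determine $F$. For one hidden layer, he computed every component by a factorisation formula.

The grading replaces one nonlinear map by infinitely many tensors. To use it, one needs to know where to stop. If the first hundred components of an interaction vanish, is the interaction absent? If two networks agree in low degrees, are they close? The effect of composition and the control of the higher-degree tail are both left open in \cite[Section~7]{Sha}.

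A small example shows what changes with depth. One layer of $w$ units bends along at most $w$ hyperplanes. Adding a single unit gives the $S_w$-invariant map
\begin{equation}\label{eq:intro-example}
F(x)=\ReLU\bigl(\ReLU(x_1)+\dots+\ReLU(x_w)-1\bigr),
\end{equation}
which bends along the $2^w-1$ hyperplanes $\sum_{i\in I}x_i=1$. A function of one variable with $N$ prescribed kinks can have $N+1$ vanishing components without being zero. Counting kinks therefore suggests that a network with two hidden layers might stay invisible for exponentially many degrees.

We show that this does not happen for weights of polynomial bit length. Up to a conditioning factor, the relevant quantity is the product of the widths.

\subsection*{From one layer to many}

Consider a ReLU network with $D$ hidden layers of widths $w_1,\dots,w_D\le w$. Biases and skip connections are allowed. Rescale the units so that the incoming weights of each have total size at most one. The network has \emph{condition at most $\kappa$} if each activation region contains a point of norm at most $\kappa$ at which every nonzero pre-activation has size at least $1/\kappa$. Every network has finite condition. Put
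$$
\Lambda=\log\kappa+D\log(2Dw).
$$
Our main result, Theorem~\ref{thm:main}, gives an absolute constant $C$ and a degree
\begin{equation}\label{eq:intro-degree}
\Delta\le(C\Lambda^2)^D\,w_1w_2\cdots w_D
\end{equation}
such that every continuous map $F$ which is affine on each activation region satisfies
\begin{equation}\label{eq:intro-main}
\norm{F}_{L^1}\le e^{C\Lambda\Delta}\,\Bigl\lVert\sum_{k\le\Delta}\Pi_kF\Bigr\rVert_{L^2}.
\end{equation}
Both norms are Gaussian. Thus the components through degree $\Delta$ determine $F$ and bound its whole tail. This applies to every real readout of the network. Neither the input dimension nor the number of regions appears.

The degree depends only polylogarithmically on $\kappa$ at fixed depth, and $\log\kappa$ is polynomial in two basic cases. If the input is $\R^m$ and the hidden weights have $B$ bits, then
\begin{equation}\label{eq:intro-bits}
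\Delta\le\Bigl(CD^4w^3\bigl(B+\log(2mDw)\bigr)^2\Bigr)^D.
\end{equation}
A similar bound holds with high probability for standard Gaussian weights, under any pattern of weight sharing.

The product in \eqref{eq:intro-degree} is necessary. For even $w_1$ we construct a network on $\R^2$ with $\Lambda=O(D\log(2Dw))$ whose output is a nonzero equivariant map with no component below degree $w_1\cdots w_D$. For fixed $D$ and polynomially conditioned networks, the worst-case number of degrees is therefore $w^D$, up to a factor $O((\log w)^{2D})$.

\subsection*{Why do so few degrees suffice?}

A partial derivative $g$ of $F$ is constant on each activation region. If a low-degree polynomial had the same sign as $g$, then $g$ would correlate with it. Such a polynomial need not exist in any degree: none is positive on one open quadrant of the plane and negative on the other three \cite{MP}.

It is enough, however, to prescribe the sign of its Gaussian \emph{average} on each region. We replace the activations by rational functions and clear denominators. This gives a polynomial $p$ with the correct sign, except very far from the origin and very close to the walls of a region. Clearing denominators destroys all useful control of the error there. We recover control from the degree of $p$ alone. On a convex region containing a ball, the measure $\abs p\,d\gamma$ cannot concentrate in a sufficiently thin slab. The slabs shrink exponentially while the degree grows polynomially, so the correct sign wins on every region separately. No sum over the regions is needed.

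\subsection*{Consequences for equivariant networks}

Fix the depth, and consider networks with $B$-bit hidden weights. Polynomially many degrees, as in \eqref{eq:intro-bits}, then decide each of the following questions:
\begin{enumerate}
\item Do two networks compute the same map?
\item Is a given network equivariant for a group permuting its input coordinates?
\item Does it create an interaction from a subrepresentation $L$ to a subrepresentation $K$?
\end{enumerate}
In the last question we assume that the projector onto $L$ also has $B$-bit entries. This covers the Specht summands of subset features for $S_n$ once $2^B\ge n!$.

We also answer the first open question of \cite[Section~7]{Sha}, on the image of the chaos transform. A square-summable sequence of equivariant components comes from a piecewise-linear map exactly when it satisfies a linear recurrence of a specific form (Theorem~\ref{thm:image}). This statement needs no conditioning hypothesis.

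\subsection*{Relation to existing work and scope}

The grading, and the one-layer formula which we go beyond, are due to \cite[Theorems~2.1 and~3.6]{Sha}. The finite degree bound in that paper, $|G/\ker L|-1$, concerns the existence of some equivariant polynomial map. It does not bound the first nonzero component of a given network.

In learning theory the first nonzero positive degree is called the information exponent \cite{BGJ}. The closest earlier result that we know is due to Diakonikolas and Kane \cite{DK}. They use Schur polynomials to bound the high components of a sum of $w$ bias-free ReLUs by its first $O(w)$ components. Their argument depends on each component being a sum of $w$ pure powers, which fails after composition. Algorithms for deep networks and general multi-index models instead use nonlinear functions of the output or conditional moments \cite{CKM,DIKZ}. Gaussian identities attached to the chambers of a hyperplane arrangement appear in \cite{MO}. We know of no earlier polynomial degree bound for networks with two or more hidden layers.

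The rational tools are classical. Newman \cite{New} found the approximation of $\abs t$ that we use, and Telgarsky \cite{Tel} composed such approximations through ReLU networks. Clearing denominators to obtain sign-representing polynomials on the Boolean cube goes back to \cite{BRS,PS}. On the cube there are no points arbitrarily close to a wall. Our additional step is the region-by-region estimate, which turns an approximation into an exact statement about Gaussian components.

The sharpness example combines the planar symmetry argument of \cite{DKKZ} for one layer with the folding idea of \cite{MPCB}. The recurrence in Theorem~\ref{thm:image} is in the spirit of Kronecker's criterion for rational series. Lasserre and Putinar \cite{LP} use related identities to recover an algebraic boundary from moments.

We do not remove the dependence on $\kappa$. Whether a polynomial bound holds uniformly over all real weights remains open.

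\subsection*{Organisation}

Section~\ref{sec:prelim} fixes notation and defines the condition of a network. Section~\ref{sec:signs} constructs polynomials with prescribed signs on average. Section~\ref{sec:degree} proves \eqref{eq:intro-degree}--\eqref{eq:intro-bits} and the lower bound. Section~\ref{sec:equivariant} gives the equivariant consequences, and Section~\ref{sec:image} describes the image of the chaos transform.

\section{Preliminaries}\label{sec:prelim}

Throughout, $L\ne0$ and $K$ are finite-dimensional Euclidean spaces, and groups are finite and act orthogonally. We write $\abs x$ for the Euclidean norm and give $\Hom(L,K)$ the Frobenius norm. The letter $C$, and the constants implied by $O(\cdot)$, are absolute unless the depth is declared fixed.

\subsection{Gaussian degree}

Let $\gamma$ be the standard Gaussian measure on $L$. All $L^p$ norms refer to it. Let $\Pi_k$ be the orthogonal projection onto the span of the Hermite polynomials of total degree $k$, acting coordinatewise on $K$-valued maps. Then $\Pi_{\le k}=\Pi_0+\dots+\Pi_k$ projects onto the polynomial maps of degree at most $k$. These projections commute with orthogonal changes of variable. Hence the components of an equivariant map lie in the spaces $\Hom_G(\Sym^kL,K)$ \cite[Theorem~2.1]{Sha}.

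We need two standard facts about a Lipschitz map $F:L\to K$ with derivative $\nabla F$:
\begin{equation}\label{eq:derivative}
\norm{\Pi_k\nabla F}_{L^2}^2=(k+1)\norm{\Pi_{k+1}F}_{L^2}^2,
\qquad
\norm{F-\Pi_0F}_{L^1}\le\frac\pi2\norm{\nabla F}_{L^1}.
\end{equation}
The first follows by differentiating the Hermite expansion \cite{Jan}. The second is the Maurey--Pisier form of the Gaussian Poincar\'e inequality \cite{Pis}.

\subsection{Networks and their regions}

We separate the hidden part of a network from its readout, since only the former will be restricted.

\begin{definition}
A \emph{network} $\cN$ on $L$ has $D\ge1$ layers containing $w_1,\dots,w_D\ge1$ units. We put $S=\sum_lw_l$ and fix $w\ge\max_lw_l$. Unit $j$ has the \emph{pre-activation}
$$
h_j(x)=\ip{a_j}{x}+b_j+\sum_ic_{ji}\ReLU(h_i(x)),
$$
where $i$ runs over the units of all earlier layers. The \emph{hidden weights} are the $b_j$, the $c_{ji}$ and, when $L=\R^m$, the entries of the $a_j$. An \emph{output} of $\cN$ is an affine function of $x$ and of the values $\ReLU(h_j(x))$, with arbitrary real coefficients.
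\end{definition}

A continuous piecewise-linear activation is an affine function plus a combination of shifted ReLUs. Such activations are therefore included, after multiplying the widths by the number of knots.

For a set $A$ of units, define affine functions recursively by
$$
h_j^A(x)=\ip{a_j}{x}+b_j+\sum_{i\in A}c_{ji}h_i^A(x).
$$
By induction over the layers, $A=\{j:h_j(x)>0\}$ holds exactly when
\begin{equation}\label{eq:pattern}
h_j^A(x)>0\quad(j\in A),\qquad h_j^A(x)\le0\quad(j\notin A),
\end{equation}
and then $h_j(x)=h_j^A(x)$ for all $j$.

\begin{definition}
If the solution set of \eqref{eq:pattern} has nonempty interior $\Omega$, we call $\Omega$ an \emph{activation region} with \emph{pattern} $A$. A \emph{step map} of $\cN$ is a map which is constant on each region. We write $\PL(\cN;K)$ for the space of continuous maps $L\to K$ which are affine on each region.
\end{definition}

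The regions are disjoint open convex polyhedra, and they cover $L$ up to a null set. Every $K$-valued output belongs to $\PL(\cN;K)$. Every member of this space is Lipschitz, and its derivative is a step map.

\subsection{Conditioning}

Since ReLU is positively homogeneous, a pre-activation can be multiplied by a positive number if its outgoing weights are divided by the same number. This changes neither the regions nor the outputs. Working layer by layer, we can always make the network \emph{normalised}, meaning that
$$
\abs{a_j}+\abs{b_j}+\sum_i\abs{c_{ji}}\le1\qquad\text{for every }j.
$$

\begin{definition}\label{def:condition}
Let $\kappa\ge2$. A network has \emph{condition at most $\kappa$} if it has a normalised rescaling in which every region contains a point $y$ with
$$
\abs y\le\kappa,\qquad h_j(y)=0\ \text{ or }\ \abs{h_j(y)}\ge1/\kappa\quad\text{for every }j.
$$
We call $y$ a \emph{centre} of the region, and put $\Lambda=\log\kappa+D\log(2Dw)$.
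\end{definition}

A region with centre $y$ contains the open ball of radius $1/\kappa$ about $y$. Indeed, each $h_j^A$ is $1$-Lipschitz, so it keeps its sign on this ball if $h_j^A(y)\ne0$. If $h_j^A(y)=0$, then $h_j^A\le0$ near $y$, and so this affine function is identically zero.

\begin{example}
The network \eqref{eq:intro-example} has more than $2^w$ regions. Each contains a point whose coordinates all have size $2$, or all have size $1/(2w)$. Its condition is therefore $O(w)$.
\end{example}

\section{Polynomials adapted to a network}\label{sec:signs}

This section constructs a polynomial whose average on each region has a prescribed sign. We first show that polynomials cannot concentrate near walls, and then approximate the gates of the network away from the walls.

\subsection{Thin sets carry little polynomial mass}

Let $u$ be a real polynomial in one variable of degree at most $\nu$, where $\nu\ge1$. Let $J$ be a compact interval of length $\lambda$. Markov's inequality states that $\max_J\abs{u'}\le2\nu^2\lambda^{-1}\max_J\abs u$. So $\abs u$ is at least half its maximum on a subinterval of length $\lambda/(4\nu^2)$, and
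\begin{equation}\label{eq:markov}
\max_J\abs u\le\frac{8\nu^2}{\lambda}\int_J\abs u.
\end{equation}
Chebyshev's growth inequality gives
\begin{equation}\label{eq:chebyshev}
\abs{u(t)}\le(4t/\lambda)^\nu\max_{[0,\lambda]}\abs u\qquad(t\ge\lambda).
\end{equation}
See \cite[Chapter~5]{BE} for both. We apply them along the rays from a centre.

\begin{lemma}\label{lem:thin}
Let $\kappa\ge2$, and let $\Omega\subseteq\R^r$ be an open convex set containing the open ball of radius $1/\kappa$ about a point $y$ with $\abs y\le\kappa$. Let $p\ne0$ be a polynomial, let $\nu\ge\deg p+r$ be an integer, and put $T=20\kappa\nu$. Let $\mathsf m$ be the probability measure on $\Omega$ proportional to $\abs p\,d\gamma$.
\begin{enumerate}
\item We have $\mathsf m\{\abs{x-y}>T\}\le1/8$.
\item If $h$ is affine, $h(y)\ge1/\kappa$ and $0<\varepsilon\le1/(2\kappa)$, then
$$
\mathsf m\{\abs{x-y}\le T,\ \abs{h(x)}\le\varepsilon\}\le T^4\varepsilon.
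$$
\end{enumerate}
\end{lemma}

\begin{proof}
Use polar coordinates $x=y+t\theta$. It suffices to prove both relative bounds on each ray. The ray meets $\Omega$ in an interval $[0,b)$ with $1/\kappa\le b\le\infty$. Up to a factor depending only on $\theta$, the density on it is $\abs{u}\omega$, where
$$
u(t)=t^{r-1}p(y+t\theta),\qquad\omega(t)=e^{-(t+c)^2/2},\qquad c=\ip y\theta.
$$
Here $\deg u\le\nu$ and $\abs c\le\kappa$. Put $I=\int_0^b\abs u\omega$.

(a) Let $M$ be the maximum of $\abs u$ on $[0,1/\kappa]$. On this interval $\omega\ge e^{-\kappa^2}$, so \eqref{eq:markov} gives $M\le8\nu^2\kappa e^{\kappa^2}I$. For $t\ge T$, \eqref{eq:chebyshev} gives
$$
\abs{u(t)}\le M(4\kappa t)^\nu\le Mt^{2\nu}\le Me^{t^2/20},
$$
while $\omega(t)\le e^{-(t-\kappa)^2/2}\le e^{-9t^2/20}$. Hence
$$
\int_T^\infty\abs u\omega\le Me^{-2T^2/5}\le8\nu^2\kappa\,e^{\kappa^2-160\kappa^2\nu^2}I\le I/8.
$$

(b) Each $t\in[0,b)$ with $t\le T$ lies in a compact interval $J\subseteq[0,b)$ of length $1/(2T)$. On $J$ we have $\abs{(\log\omega)'}\le2T$, so $\omega$ varies by a factor of at most $e$. By \eqref{eq:markov},
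$$
\abs{u(t)}\omega(t)\le16e\,\nu^2TI\le44\nu^2TI.
$$
Suppose that $\abs{h(y+t\theta)}\le\varepsilon$ for some $t\le T$. Then the slope of $h$ along the ray has size at least $1/(2\kappa T)$. The set of such $t$ therefore has length at most $4\kappa T\varepsilon$. Its mass is at most $176\kappa\nu^2T^2\varepsilon I\le T^4\varepsilon I$.
\end{proof}

The estimate is relative to the mass on $\Omega$ itself. It does not matter how large $p$ is on other regions.

\subsection{Rational gates}

We use the following simple variant of Newman's construction \cite{New}.

\begin{lemma}\label{lem:newman}
Let $n\ge1$ and $\mu=2n^2$. There are polynomials $U,V$ of degree at most $\mu$ with
$$
0\le U\le V,\qquad1\le V(t)\le\bigl(2^{n+1}\max(1,\abs t)\bigr)^\mu\qquad(t\in\R),
$$
such that $\psi=U/V$ satisfies
\begin{align*}
\abs{\psi(t)-\one_{t>0}}&\le2^{-n}\qquad(2^{-n}\le\abs t\le1),\\
\abs{t\psi(t)-\ReLU(t)}&\le2^{-n}\qquad(\abs t\le1).
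\end{align*}
\end{lemma}

\begin{proof}
Put $u(t)=\prod_{i=0}^{n-1}(1+2^it)$, $U(t)=u(t)^{2n}$ and $V(t)=U(t)+U(-t)$. Since $\abs{u(\pm t)}\le u(\abs t)$ and $1\le u(\abs t)\le(2^n\max(1,\abs t))^n$, the bounds on $V$ follow.

Let $2^{-n}\le t\le1$. Every ratio $\abs{1-2^it}/(1+2^it)$ is at most $1$. Some $i$ has $1/2\le2^it\le1$, and that ratio is at most $1/3$. Hence $U(-t)\le9^{-n}U(t)$. Together with $\psi(-t)=1-\psi(t)$, this gives the first estimate. The second follows, since its left side is $\abs t\abs{\psi(t)-\one_{t>0}}$.
\end{proof}

We now pass this approximation through the network. All gates receive one common denominator, so that exponentially many products of gates can be added without increasing the degree.

\begin{proposition}\label{prop:gates}
Let $\cN$ be normalised, let $\rho\ge1$, and let $n$ satisfy $\tau:=(D+1)2^{-n}\le1$. Put
\begin{equation}\label{eq:Delta}
\Delta=\prod_{l=1}^D(1+2n^2w_l).
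\end{equation}
There are functions $\chi_j:L\to[0,1]$, one for each unit, and a polynomial $q$ with the following properties.
\begin{enumerate}
\item Let $\abs x\le\rho$. If $h_j(x)\le0$ then $\chi_j(x)\le2^{-n}$, and if $h_j(x)\ge2\tau\rho$ then $\chi_j(x)\ge1-2^{-n}$.
\item For every set $A$ of units, $q\prod_{j\in A}\chi_j$ is a polynomial of degree less than $\Delta$.
\item We have $1\le q\le Z^\Delta$ on $L$, where $Z(x)=2^{n+1}\max(1,\abs x)$.
\end{enumerate}
\end{proposition}

\begin{proof}
With $\psi$ as in Lemma~\ref{lem:newman}, define
$$
H_j=\frac{\ip{a_j}{x}+b_j}{\rho}+\sum_ic_{ji}H_i\,\psi(H_i),
\qquad
\chi_j=\psi\Bigl(\frac{H_j-\tau}2\Bigr).
$$

\emph{Approximation.} Since $0\le\psi\le1$ and $\cN$ is normalised, induction gives $\abs{H_j(x)}\le\max(1,\abs x/\rho)$. The same bound holds for $(H_j-\tau)/2$. Now let $\abs x\le\rho$. ReLU is $1$-Lipschitz and positively homogeneous, so each layer adds an error of at most $2^{-n}$. Thus
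$$
\abs{H_j(x)-h_j(x)/\rho}\le(D-1)2^{-n}.
$$
The argument of $\psi$ in $\chi_j$ therefore lies in $[-1,-2^{-n}]$ if $h_j(x)\le0$, and in $[2^{-n},1]$ if $h_j(x)\ge2\tau\rho$. This proves (a).

\emph{Denominators.} Let $\Delta_l$ be the product of the first $l$ factors in \eqref{eq:Delta}. We construct polynomials $Q_l$ with $1\le Q_l\le Z^{\Delta_l-1}$ such that $Q_lf$ is a polynomial of degree at most $\Delta_l$ whenever $f$ is affine, or $f=H_i\psi(H_i)$ with $i$ in the first $l$ layers. Start with $Q_0=1$.

Let $j$ lie in layer $l+1$. Then $Q_l$ and $Q_lH_j$ are polynomials of degree at most $\Delta_l$. Hence $Q_l^\mu P(H_j)$ is a polynomial of degree at most $\mu\Delta_l$ whenever $\deg P\le\mu$. In particular, this holds for
$$
V_j=Q_l^\mu\,V(H_j),\qquad V_j'=Q_l^\mu\,V\Bigl(\frac{H_j-\tau}2\Bigr),
$$
and for $V_j\psi(H_j)$ and $V_j'\chi_j$. Both $V_j$ and $V_j'$ lie between $1$ and $(Q_lZ)^\mu\le Z^{\mu\Delta_l}$. Since $\Delta_{l+1}=\Delta_l+\mu w_{l+1}\Delta_l$, the polynomial $Q_{l+1}=Q_l\prod_jV_j$, with $j$ running over layer $l+1$, has the required properties.

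Finally, let $q$ be the product of the $V_j'$ over all units. Then (b) and (c) follow from $\sum_{l=0}^{D-1}\mu w_{l+1}\Delta_l=\Delta-1$.
\end{proof}

\subsection{Prescribing signs on average}

It remains to choose the accuracy. From now on put $n=\lceil C_0\Lambda\rceil$, with $C_0$ a large absolute constant, and let $\Delta$ be given by \eqref{eq:Delta}. We claim that
\begin{equation}\label{eq:choice}
2^n\ge(40\kappa\Delta)^7,\qquad\Delta\le(C\Lambda^2)^Dw_1\cdots w_D.
\end{equation}
The second bound is immediate. For the first, $\log\Delta\le D\log(3w)+2D\log n$, and
$$
D\log\Lambda=D\log D+D\log(\Lambda/D)\le2\Lambda.
$$
Since also $D\le2\Lambda$, we get $\log(40\kappa\Delta)=O((1+\log C_0)\Lambda)$. This is at most $(n\log2)/7$ when $C_0$ is large.

\begin{theorem}[Signs on average]\label{thm:signs}
Let $\cN$ have condition at most $\kappa$. For every choice of signs $\sigma_\Omega\in\{\pm1\}$, one for each region, there is a polynomial $p$ with
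$$
\deg p<\Delta,\qquad\norm p_{L^2}\le4^{n\Delta},\qquad
\sigma_\Omega\int_\Omega p\,d\gamma\ge\gamma(\Omega)\quad\text{for every region }\Omega.
$$
\end{theorem}

\begin{proof}
Normalise $\cN$ as in Definition~\ref{def:condition}. The pre-activations depend only on the projection of $x$ to the span of the $a_j$, and the projection of a centre is a centre. We may therefore assume that $r=\dim L$ satisfies $1\le r\le S$. Note that $D\le S<\Delta$. Put
$$
\nu=2\Delta,\qquad T=40\kappa\Delta,\qquad\rho=2T,\qquad\varepsilon=2\tau\rho=4T(D+1)2^{-n}.
$$
By \eqref{eq:choice} we have $2^n\ge T^7$, and so
\begin{equation}\label{eq:small}
\tau\le1,\qquad\varepsilon\le\frac1{2\kappa},\qquad ST^4\varepsilon\le\frac18,\qquad S2^{-n}\le\frac14.
\end{equation}

\emph{The polynomial.} Put $\sigma_A=\sigma_\Omega$ if $A$ is the pattern of a region $\Omega$, and $\sigma_A=0$ otherwise. With the notation of Proposition~\ref{prop:gates}, let
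$$
p_0=q\sum_A\sigma_A\pi_A,\qquad\pi_A=\prod_{j\in A}\chi_j\prod_{j\notin A}(1-\chi_j).
$$
Expanding the products shows that $p_0$ is a polynomial of degree less than $\Delta$. The $\pi_A$ are nonnegative and sum to one, so $\abs{p_0}\le q\le Z^\Delta$. Moreover,
$$
\int\max(1,\abs x)^{2\Delta}\,d\gamma\le1+r(r+2)\cdots(r+2\Delta-2)\le(4\Delta)^\Delta.
$$
Hence $\norm{p_0}_{L^2}\le(2^{n+2}\sqrt\Delta)^\Delta\le4^{n\Delta}/6$.

\emph{The sign is correct away from the walls.} Fix a region $\Omega$ with pattern $A$ and centre $y$. Let $E$ be the set of $x\in\Omega$ such that $\abs{x-y}>T$, or $h_j(x)\le\varepsilon$ for some $j\in A$. A point of $\Omega\setminus E$ has norm at most $\rho$. There, Proposition~\ref{prop:gates}(a) gives $\pi_A\ge1-S2^{-n}\ge3/4$. Since $q\ge1$,
$$
\sigma_\Omega\,p_0\ge q\Bigl(\frac34-\frac14\Bigr)\ge\frac12\qquad\text{on }\Omega\setminus E.
$$

\emph{The remaining set is negligible.} For $j\in A$, the function $h_j$ is affine and positive on $\Omega$, and $h_j(y)\ge1/\kappa$. Apply Lemma~\ref{lem:thin} first to the constant polynomial $1$ and then to $p_0$. By \eqref{eq:small},
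$$
\gamma(E)\le\frac14\gamma(\Omega),\qquad\int_E\abs{p_0}\,d\gamma\le\frac14\int_\Omega\abs{p_0}\,d\gamma.
$$
Therefore
$$
\sigma_\Omega\int_\Omega p_0\,d\gamma
\ge\int_{\Omega\setminus E}\abs{p_0}\,d\gamma-\int_E\abs{p_0}\,d\gamma
\ge\frac12\int_\Omega\abs{p_0}\,d\gamma
\ge\frac3{16}\gamma(\Omega).
$$
Take $p=6p_0$.
\end{proof}

\section{Degree bounds}\label{sec:degree}

We now deduce the main theorem, estimate the condition for two classes of weights, and show that the product of the widths cannot be avoided.

\subsection{Finitely many degrees control the map}

Pairing a step map with the polynomial attached to its own signs gives the following result.

\begin{theorem}[Degree bound and tail control]\label{thm:main}
Let $\cN$ be a network with widths $w_1,\dots,w_D\le w$ and condition at most $\kappa$, and put $\Lambda=\log\kappa+D\log(2Dw)$. There is an integer $\Delta\le(C\Lambda^2)^Dw_1\cdots w_D$ such that:
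\begin{enumerate}
\item every step map $g$ of $\cN$ satisfies $\norm g_{L^1}\le e^{C\Lambda\Delta}\norm{\Pi_{\le\Delta-1}\,g}_{L^2}$;
\item every $F\in\PL(\cN;K)$ satisfies $\norm F_{L^1}\le e^{C\Lambda\Delta}\norm{\Pi_{\le\Delta}F}_{L^2}$.
\end{enumerate}
In particular, every nonzero output of $\cN$ has a nonzero component of degree at most $\Delta$.
\end{theorem}

\begin{proof}
(a) Let $g$ be real-valued, with value $g_\Omega$ on $\Omega$. Choose signs with $\sigma_\Omega g_\Omega=\abs{g_\Omega}$, and take $p$ from Theorem~\ref{thm:signs}. Then
$$
\norm g_{L^1}=\sum_\Omega\abs{g_\Omega}\gamma(\Omega)\le\int gp\,d\gamma=\int(\Pi_{\le\Delta-1}\,g)\,p\,d\gamma\le4^{n\Delta}\norm{\Pi_{\le\Delta-1}\,g}_{L^2}.
$$
For vector-valued $g$, apply this to $\ip g\xi$ and average over a standard Gaussian vector $\xi$. We have $\E\abs{\ip v\xi}=\sqrt{2/\pi}\abs v$ and $\E\ip v\xi^2=\abs v^2$. Hence the same bound holds with an extra factor $\sqrt{\pi/2}$.

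(b) Apply (a) to $g=\nabla F$. By \eqref{eq:derivative},
$$
\norm F_{L^1}\le\abs{\Pi_0F}+\frac\pi2\norm{\nabla F}_{L^1}\le\bigl(1+2\sqrt\Delta\,4^{n\Delta}\bigr)\norm{\Pi_{\le\Delta}F}_{L^2}.
$$
Since $n=O(\Lambda)$, both constants have the stated form. A continuous map of $L^1$ norm zero vanishes identically, which gives the last assertion.
\end{proof}

For the network \eqref{eq:intro-example}, the theorem gives $\Delta=O(w\log^4(2w))$, although there are $2^w-1$ kink hyperplanes.

\subsection{Finite precision and random weights}

Take $L=\R^m$. For a set $A$ of units, let $M_A$ be the $S\times(m+1)$ matrix whose rows are the coefficients of the affine functions $h_j^A$. Its minors control the condition.

\begin{lemma}\label{lem:minors}
Suppose that all hidden weights have size at most $W\ge1$, and that every nonzero minor of every $M_A$ has size at least $\zeta\in(0,1]$. Put $\Gamma=(m+S+1)W$. Then the network has condition at most $(S+1)^2\Gamma^{D(S+1)}/\zeta$.
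\end{lemma}

\begin{proof}
By induction, a row of $M_A$ belonging to layer $l$ has $\ell^1$ norm at most $\Gamma^l$. Dividing the pre-activations of layer $l$ by $\Gamma^l$ normalises the network.

Let $\Omega$ be a region with pattern $A$. Each $h_j^A$ that is not identically zero has a constant sign $s_j=\pm1$ on $\Omega$. In the unknown $z=(x,z_0)$, consider the system
$$
z_0\ge1,\qquad s_j(M_Az)_j\ge1\quad\text{for all nonzero rows }j.
$$
It is solved by a large multiple of $(x,1)$, for any $x\in\Omega$. Hence it has a basic solution \cite[Chapters~8 and~10]{Sch}: for some nonsingular square submatrix $M$ of the system, the corresponding entries of $z$ are $M^{-1}(1,\dots,1)^{\mathsf T}$ and the other entries vanish.

The matrix $M$ has order at most $S+1$, and $\abs{\det M}\ge\zeta$. By Hadamard's inequality its cofactors have size at most $\Gamma^{DS}$. Therefore $\abs z\le(S+1)^2\Gamma^{DS}/\zeta$. The point $y=x/z_0$ lies in $\Omega$ and has norm at most $\abs z$. Its nonzero pre-activations have size at least $1/\abs z$, and normalisation loses a further factor of at most $\Gamma^D$.
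\end{proof}

We say that a family of numbers has \emph{$B$ bits} if they are rational, have size at most $2^B$, and have a common denominator at most $2^B$.

\begin{corollary}\label{cor:bits}
Let $\cN$ be a network on $\R^m$ with $D$ layers of width at most $w$.
\begin{enumerate}
\item If the hidden weights have $B$ bits, then Theorem~\ref{thm:main} holds with
$$
\Delta\le\Bigl(CD^4w^3\bigl(B+\log(2mDw)\bigr)^2\Bigr)^D.
$$
\item Suppose that each hidden weight is zero or is one of a family of independent standard Gaussian variables, with repetitions allowed. Let $0<\delta<1$. With probability at least $1-\delta$, Theorem~\ref{thm:main} holds with
$$
\Delta\le\bigl(CD^6w^5\log^2(2m/\delta)\bigr)^D.
$$
\end{enumerate}
\end{corollary}

\begin{proof}
Every minor of $M_A$ is an integer polynomial of degree at most $DS$ in the hidden weights. Also $S\le Dw$.

(a) We may take $W=2^B$ and $\zeta=2^{-BDS}$. Lemma~\ref{lem:minors} gives $\Lambda=O\bigl(D^2w(B+\log(2mDw))\bigr)$.

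(b) A nonzero integer polynomial $P$ in independent standard Gaussian variables has $\norm P_{L^2}\ge1$, because its top-degree coefficients are also Hermite coefficients. The Carbery--Wright inequality \cite{CW} states that $\abs P\le\zeta\norm P_{L^2}$ has probability at most $Cd\,\zeta^{1/d}$ when $\deg P\le d$. There are at most $(4m+8)^S$ minors in total. A union bound shows that, with probability at least $1-\delta/2$, we may take $\log(1/\zeta)=O(DS^2\log(2m/\delta))$. With probability at least $1-\delta/2$ we may also take $\log W=O(\log(2mS/\delta))$. Hence $\Lambda=O(D^3w^2\log(2m/\delta))$.
\end{proof}

Repetitions in (b) describe weight sharing, so that statement includes randomly initialised equivariant networks. In both parts the readout remains arbitrary.

\subsection{A matching equivariant example}

Let the cyclic group $C_{2N}$ act on $\R^2$ by rotations, and on $\R$ through its sign character. The complexification of $\Sym^k\R^2$ contains only the characters with exponent between $-k$ and $k$. The sign character has exponent $N$ modulo $2N$. An equivariant map $\R^2\to\R$ therefore has no component below degree $N$. Small deep networks can compute such maps.

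\begin{proposition}\label{prop:sharp}
Let $w_1$ be even, and put $N=w_1\prod_{l=2}^D(w_l+1)$. There is a network on $\R^2$ with widths $w_1,\dots,w_D$ and condition at most $N(3S)^D$ which has a nonzero $C_{2N}$-equivariant output $F:\R^2\to\R$. In particular, $\Pi_kF=0$ for all $k<N$.
\end{proposition}

\begin{proof}
Use polar coordinates $(r,\theta)$. Put $\alpha_1=\pi/w_1$ and $\alpha_l=\alpha_{l-1}/(w_l+1)$, so that $\alpha_D=\pi/N$. Let $\theta_l$ be the distance from $\theta$ to $2\alpha_l\Z$, and put $z_l=(r\cos\theta_l,r\sin\theta_l)$. We compute $z_l$ with the first $l$ layers.

The first layer has the pre-activations $r\sin(\theta-i\alpha_1)$ for $0\le i<w_1$. Let $u$ and $v$ be the sums of their absolute values over even and odd $i$, respectively. These are available because $\abs t=2\ReLU(t)-t$. Both are even and $2\alpha_1$-periodic in $\theta$. Summing the sines on $0\le\theta\le\alpha_1$ gives
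$$
u=\frac{r\cos(\theta_1-\alpha_1)}{\sin\alpha_1},\qquad v=\frac{r\cos\theta_1}{\sin\alpha_1},
\qquad\text{so}\qquad z_1=(v\sin\alpha_1,\ u-v\cos\alpha_1).
$$
For $l\ge2$, the point $z_l$ is obtained from $z_{l-1}$ by folding a sector of angle $\alpha_{l-1}\le\pi/2$ along $w_l$ equally spaced rays. Across each ray the linear part changes by a reflection. Hence, for suitable vectors $v_{l,i}$ of length two,
$$
z_l=z_{l-1}+\sum_{i=1}^{w_l}v_{l,i}\ReLU\bigl(r\sin(\theta_{l-1}-i\alpha_l)\bigr).
$$
The arguments of ReLU are linear in $z_{l-1}$, and we take them as the pre-activations of layer $l$.

Let $F=r\sin(\theta_D-\alpha_D/2)$, which is linear in $z_D$. Rotation by $\alpha_D$ replaces $\theta_D$ by $\alpha_D-\theta_D$, and so changes the sign of $F$.

The pattern is constant on each of the $2N$ open sectors between consecutive multiples of $\alpha_D$. Every region therefore contains the unit vector bisecting one of these sectors. There, each pre-activation is the sine of an odd multiple of $\pi/(2N)$, and has size at least $1/N$. Each unit satisfies $\abs{a_j}+\sum_i\abs{c_{ji}}\le3S$ and $b_j=0$. Normalisation thus loses a factor of at most $(3S)^D$.
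\end{proof}

Here $\Lambda=O(D\log(2Dw))$. The upper bound of Theorem~\ref{thm:main} exceeds $N$ by a factor of at most $(CD\log(2Dw))^{2D}$.

\section{Consequences for equivariant architectures}\label{sec:equivariant}

The main theorem makes the graded description of a network finite. We first fix the hidden weights, and then let them vary.

\subsection{Fixed hidden weights}

Let $G$ act on $L$ and $K$, and write $\PL(\cN;K)^G$ for the equivariant members of $\PL(\cN;K)$. The individual layers need not be equivariant.

\begin{corollary}\label{cor:graded}
Let $\cN$ and $\Delta$ be as in Theorem~\ref{thm:main}. Then the map
$$
\PL(\cN;K)^G\longrightarrow\bigoplus_{k=0}^\Delta\Hom_G(\Sym^kL,K),\qquad F\longmapsto(\Pi_kF)_{k\le\Delta},
$$
is injective. For $F_1,\dots,F_M\in\PL(\cN;K)$, let $\mathsf G^{(k)}$ be the Gram matrix of the components $\Pi_kF_i$. Then
$$
\dim\operatorname{span}\{F_1,\dots,F_M\}=\operatorname{rank}\sum_{k=0}^\Delta\mathsf G^{(k)}.
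$$
\end{corollary}

\begin{proof}
By Theorem~\ref{thm:main}(b), $\Pi_{\le\Delta}$ is injective on $\PL(\cN;K)$. The displayed sum is the Gram matrix of the truncations $\Pi_{\le\Delta}F_i$.
\end{proof}

The Gram test of \cite[Proposition~5.1]{Sha} treats one layer and one degree. The rank above applies at any depth, and accounts for the readout coefficients being shared by all degrees.

\subsection{Varying hidden weights}

Two networks of finite precision can be placed side by side. This allows us to compare maps with different regions.

\begin{corollary}\label{cor:decide}
Let $F,F':\R^m\to K$ be outputs of networks with $D$ layers, width at most $w$ and $B$-bit hidden weights. Let $\Delta_*$ be the right side of \eqref{eq:intro-bits}, with a sufficiently large absolute constant $C$.
\begin{enumerate}
\item If $\Pi_kF=\Pi_kF'$ for all $k\le\Delta_*$, then $F=F'$.
\item Let $G$ permute the coordinates of $\R^m$ and act on $K$. If $\Pi_kF$ is equivariant for all $k\le\Delta_*$, then $F$ is equivariant.
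\item Let $L\subseteq\R^m$ be a subspace whose orthogonal projector has $B$-bit entries, and let $R:K\to K'$ be linear. If the interaction $RF|_L$ is nonzero, then it has a nonzero Gaussian component on $L$ of degree at most $\Delta_*$.
\end{enumerate}
\end{corollary}

\begin{proof}
(a) The difference $F-F'$ is an output of a network of width at most $2w$ with $2B$-bit hidden weights. Apply Corollary~\ref{cor:bits}(a).

(b) For $g\in G$, the map $F'(x)=gF(g^{-1}x)$ is an output of a network of the same kind. It has the same components as $F$ through degree $\Delta_*$, so (a) applies.

(c) Let $E$ be the projector. Replacing each $a_j$ by $Ea_j$ gives a network with output $RF(Ex)$, whose hidden weights have at most $2B+\log_2m$ bits. The components of this output are those of $RF|_L$ composed with $E$. Apply Corollary~\ref{cor:bits}(a).
\end{proof}

\begin{example}[Subset features]
Let $S_N$ act on the space $V$ of features indexed by $r$-element subsets. Consider an equivariant network with input $V$, hidden layers $V^{\oplus c}$ and $B$-bit hidden weights. The module $V$ is multiplicity-free, and the characters of $S_N$ are integers. The projector onto each Specht summand therefore has common denominator $N!$. For fixed $r$ and $D$, every interaction between a Specht summand of the input and a summand of the output is thus visible in degree polynomial in $N$, $c$ and $B$.
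\end{example}

\section{The image of the chaos transform}\label{sec:image}

We finally determine which sequences of components occur at all. As in \cite{GTW,Sha}, a piecewise-linear map is continuous and affine on each of finitely many polyhedra covering its domain.

Choose orthonormal coordinates on $L$, and let $\varphi$ be the Gaussian density. For $F\in L^2$, put
\begin{equation}\label{eq:series}
\widehat F(z)=e^{-\ip zz/2}\int F(x)\varphi(x)e^{\ip zx}\,dx.
\end{equation}
This transform sends each product of Hermite polynomials to its leading monomial. The degree-$k$ term of $\widehat F$ is therefore the homogeneous polynomial $f_k$ with $\Pi_kf_k=\Pi_kF$. The operators $z_i+\partial_i$ commute, so $P(z+\partial)$ is defined on formal power series for every polynomial $P$.

\begin{theorem}\label{thm:image}
For each $k\ge0$, let $f_k:L\to K$ be an equivariant homogeneous polynomial map of degree $k$, and put $f=\sum_kf_k$. Then $f=\widehat F$ for an equivariant piecewise-linear map $F$ if and only if both of the following hold:
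\begin{enumerate}
\item $\sum_k\norm{\Pi_kf_k}_{L^2}^2<\infty$;
\item there is a nonzero squarefree real polynomial $P$ with
$$
P(z+\partial)\,\partial_i\partial_jf=0\qquad\text{for all }i,j.
$$
\end{enumerate}
\end{theorem}

\begin{proof}
Piecewise-linear maps are square-integrable, so (a) is necessary. Assume (a), and let $F=\sum_k\Pi_kf_k\in L^2$.

\emph{The recurrence is a differential equation.} Consider the distribution $\Theta=P\,\partial_i\partial_jF$. Then $\Theta\varphi$ is a finite sum of derivatives of functions $QF\varphi$, with $Q$ polynomial. By Cauchy--Schwarz, these functions have all exponential moments. So \eqref{eq:series} defines an entire function $\widehat\Theta$. By injectivity of the Fourier transform, it vanishes only if $\Theta=0$. The transform turns multiplication by $x_i$ into $z_i+\partial_i$, and it commutes with $\partial_i$. Hence the equations in (b) are equivalent to
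\begin{equation}\label{eq:pde}
P\,\partial_i\partial_jF=0\qquad\text{for all }i,j.
\end{equation}

\emph{Necessity.} If $F$ is piecewise linear, its second derivatives are measures carried by finitely many distinct hyperplanes. The product $P$ of their equations is squarefree and satisfies \eqref{eq:pde}.

\emph{Sufficiency.} Assume \eqref{eq:pde}. The semialgebraic set $\{P\ne0\}$ has finitely many components, and on each of them $F$ agrees almost everywhere with an affine map. Near a zero of $P$ where $\nabla P\ne0$, we can thus write $F=F_-+J\one_{P>0}$, with $F_-$ and $J$ affine. Using $t\delta(t)=0$ and $t\delta'(t)=-\delta(t)$, we obtain
$$
P\,\partial_i\partial_jF=-J\,(\partial_iP)(\partial_jP)\,\delta(P).
$$
So $J$ vanishes on the hypersurface near that point. Consequently, $F$ has a continuous version off $\Sigma=\{P=0,\ \nabla P=0\}$.

Since $P$ is squarefree, $\Sigma$ has codimension at least two. For almost every pair of points, the segment joining them avoids $\Sigma$ and meets $\{P=0\}$ finitely often. Along such a segment $F$ is continuous and piecewise affine, with a uniform bound on its slopes. Thus $F$ has a Lipschitz version on $L$, which at each point agrees with one of finitely many affine maps.

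Cut $L$ along all hyperplanes defined by the equality of a coordinate of two of these maps. On each open chamber, distinct maps take distinct values everywhere. By connectedness, $F$ equals one of them there. So $F$ is piecewise linear. It is equivariant almost everywhere, and hence everywhere.
\end{proof}

Taking homogeneous parts in (b) gives a linear recurrence for the $f_k$. The polynomial $P$ must vanish on every kink hyperplane, so its degree is at least $2^w-1$ for \eqref{eq:intro-example}. Theorem~\ref{thm:main} determines such a map from far fewer components than this recurrence involves.

\section{Scope and future directions}

\subsection*{Limitations}

The degree bound depends on the condition of the network. Real weights can make $\kappa$ arbitrarily large at a fixed width and depth, and we have not shown that this dependence is necessary. Our proof uses it because the rational gates must resolve the thinnest region.

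The constant $e^{C\Lambda\Delta}$ in the tail estimate is large, and the estimate bounds the $L^1$ norm. The number of degrees is polynomial at fixed depth and precision, but the number of coefficients in those degrees can still be exponential. Corollary~\ref{cor:decide} therefore does not give a polynomial-time test. None of the results concerns training.

\subsection*{Further questions}

The main remaining question is whether every nonzero output of a network of depth $D$ and width $w$, with unrestricted real weights, has a nonzero component of degree at most $(2w)^{O(D)}$. A second question concerns weight sharing. Our widths count individual units, and so grow with the permutation representations used in the hidden layers. It would be useful to know when the number of channels can replace them.

\end{document}
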